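# A Quadratic Versus Nonquadratic Dichotomy for the Worst-Case Optimality Gap of Heuristic Rational Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Heuristic rational agents minimize a network cost by best responses with zero-mean errors. We determine when the loss that they sustain stays proportional to their number $N$. Let variables be scalar, and let each link cost be a weight times a fixed even $C^2$ function $V$ of the disagreement, with curvature between two positive constants. Let errors be independent with a fixed nondegenerate law that has an exponential moment. On every graph of bounded degree with a pinned vertex, we find the order of the largest long-run optimality gap over linear private costs and over weights in a fixed, sufficiently wide range. It is $\Theta(N)$ if $V$ is quadratic. For every other $V$ it is of the order of the sum of the random walk hitting times of the pinned vertex, which is $N^3$ on a path. The lower bound comes from a group of three agents that converts unbiased errors into steady motion. Such a group exists for every nonquadratic $V$ of this kind in any dimension, provided that the errors have finite nonsingular covariance. The upper bound holds for scalar variables on all weighted graphs and needs only third moments.**

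***Index Terms*—Best response dynamics, coordinate descent, distributed optimization, hitting times, noisy consensus.**

## I. Introduction

Many models of social, biological and sensor networks let each agent repeatedly choose the action that is best given the actions of its neighbors. Eksin and Ribeiro [1] weakened this requirement to *heuristic rationality*, under which an action only has to be a best response in expectation. Their aim was to explain how nearly optimal collective behavior arises and persists among agents that make mistakes. They proved that the optimality gap returns infinitely often to a neighborhood of zero, and that large excursions above that neighborhood are exponentially unlikely.

The size of the neighborhood is the number of agents, times the error variance, times a condition number. In a large network the condition number is typically large. The guarantee then permits each agent to lose far more than its own mistakes cost. This leaves the central question open: do unbiased mistakes average out, or can they add up as systematic ones do?

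For quadratic costs they average out. The dynamics is then Hammersley's harness process [2], [3], and related linear models are well understood [4]–[6]. Hitting times appear in [6], but they measure the distance from consensus, and not the cost being minimized. For nonquadratic costs, sharp convergence times are known for error-free $\ell^p$ relaxation [7]–[9]. Inexact updates have been studied in coordinate descent [10] and under adversarial perturbations of potential games [11]. Systematic imperfections are known to make consensus networks drift [12]. That nonlinearity can turn unbiased noise into motion is the ratchet principle of statistical physics [13], although the principle has exceptions [14]. To our knowledge, none of this work identifies the costs for which heuristic rationality is safe, or the loss incurred for the others.

This paper does both, for unconstrained networks whose link costs depend on differences of variables and have curvature between two positive constants. The relevant graph parameter is $H$, the degree-weighted sum of the expected times that a random walk needs to reach a pinned vertex.

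(i) For scalar variables and errors with bounded third moments, the long-run gap is at most a constant times $H$ on every weighted graph (Theorem 1, Section III).

(ii) In any dimension, for every even nonquadratic link cost and every centered error law with finite nonsingular covariance, there is a group of three agents that drifts at constant speed. Tying it to a pinned vertex produces an arbitrarily large gap (Theorem 2, Section IV).

(iii) For scalar variables, bounded degrees and independent errors with an exponential moment, every even nonquadratic link cost attains the order $H$ on *every* graph, for suitable bounded weights and linear private costs (Theorem 3, Section V). Quadratic costs give the order $N$.

Statement (iii) is the main result. Its errors are not adversarial. They may be Gaussian, with an arbitrarily small fixed variance, and the link cost may be arbitrarily close to a quadratic. Within this class of costs, the averaging observed in linear models is therefore a property of quadratics alone. Section VI gives an exactly solvable example with unit weights, in which unbiased quantization acts as a constant bias. Section VII concludes.

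## II. Heuristic Rational Networks

Let $G$ be a simple graph on $\{0,1,\dots,N\}$. Vertices $1,\dots,N$ are agents with variables $x_i\in\mathbb R^n$, and they induce a connected subgraph. Vertex $0$ is pinned at $x_0=0$ and has at least one neighbor. Links to it represent stubborn neighbors or private measurements. Degree bounds apply to agents only.

Links have weights $w_{ij}>0$. Write $d_i=\sum_jw_{ij}$ and $W=\sum_{i\ge1}d_i$. With each link oriented arbitrarily, the global cost is

$$f(x)=\sum_{\{i,j\}}f_{ij}(x_i-x_j)+\sum_{i\ge1}\ell_i^Tx_i. \tag{1}$$

Its minimizer is $x^*$, and the optimality gap is $F(x)=f(x)-f(x^*)$. The *rational action* $\phi_i(x)$ minimizes $f$ over $x_i$ with the other variables fixed. We assume the following.

**(A1) Curvature.** Each $f_{ij}$ is $C^2$, and $mw_{ij}I\preceq\nabla^2f_{ij}\preceq Mw_{ij}I$ for constants $0<m\le M$.

**(A2) Activation.** Agents have independent Poisson clocks of rate one. The initial state is deterministic and arbitrary.

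**(A3) Heuristic rationality.** An active agent sets $x_i=\phi_i(x)+\xi$. Given the past, $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le\sigma^2$.

*Definition 1:* Let $V$ be an even $C^2$ function with $V(0)=0$ and $mI\preceq\nabla^2V\preceq MI$. Let $\mu$ be a centered law with finite nonsingular covariance. A *$(V,\mu)$-network* has $f_{ij}=w_{ij}V$, and its errors have law $\mu$ and are independent of each other and of the clocks.

We study the *sustained gap*

$$\bar F=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EF(x(t))\,dt .$$

For a function $\Phi$ of the state, let $\mathcal L\Phi$ be the sum over $i$ of the conditional expected change in $\Phi$ if agent $i$ updates now. Then $\mathbb E\Phi(x(t))-\Phi(x(0))=\int_0^t\mathbb E\mathcal L\Phi$. The expectations used below are finite because rational actions are Lipschitz.

A rational action lowers $F$ by at least $|\nabla_if|^2/(2Md_i)$, and an error then raises it by at most $Md_i|\xi|^2/2$. Since $f$ is strongly convex, $\sup_t\mathbb EF(x(t))<\infty$. This is the argument of [1, Lemma 1].

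### A. Hitting Times

Let $h_i$ be the expected number of steps that the random walk with transition probabilities $w_{ij}/d_i$ needs to reach $0$ from $i$. Thus $h_0=0$ and $\sum_jw_{ij}(h_i-h_j)=d_i$. Define

$$H=\sum_{i\ge1}d_ih_i,\qquad \mathcal E(v)=\sum_{\{i,j\}}w_{ij}|v_i-v_j|^2\quad(v_0=0).$$

The quantity $H\ge W$ is also called the torsional rigidity [15]. Summation by parts gives $\mathcal E(h)=H$, and with Cauchy–Schwarz it gives

$$\sum_id_i|v_i|\le\sqrt{H\,\mathcal E(v)}, \tag{2}$$

with equality at $v=h$. Write $H(G)$ for the value of $H$ under unit weights. Since (2) characterizes $H$, weights in $[\epsilon,2]$ give $H\le4H(G)/\epsilon$.

The order of $H(G)$ is $N^3$ for a path pinned at one end. It is $N^2$ for a square grid with pinned boundary, and for a bounded-degree expander with one link to $0$.

### B. Quadratic Costs

The following computation is the benchmark.

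*Proposition 1:* If (A1)–(A3) hold and all $f_{ij}$ are quadratic, then $\bar F\le M\sigma^2W/2$. If $f_{ij}=w_{ij}\kappa|\cdot|^2/2$ and $\mathbb E|\xi|^2=\sigma^2$ at every update, then $\bar F=\kappa\sigma^2W/2$.

*Proof:* Translate so that $x^*=0$. Let $A$ be the Hessian and $B$ its block diagonal part. Put $J=x^TAB^{-1}Ax$ and $S=\sum_i\mathbb E\xi_i^TB_{ii}\xi_i$, where $\xi_i$ is the error of agent $i$ if it updates now. Then $\mathcal L(x^TAx)=-J+S$ and $\mathcal L(x^TBx)=-2x^TAx+J+S$. Adding gives

$$\mathcal L\big(x^T(A+B)x\big)=-4F+2S.$$

Average over time, using that $\mathbb E|x(t)|^2$ is bounded. ■

## III. The Hitting Time Bound

Throughout this section $n=1$.

*Theorem 1:* Assume (A1) and (A2), and suppose that every error satisfies $\mathbb E|\xi|^3\le\sigma^3$ given the past. The errors need not be unbiased. Then

$$\bar F\le 9\,\frac{M^2}{m}\,\sigma^2H .$$

Translate coordinates so that $x^*=0$. Then $F\ge m\mathcal E/2$. Convexity of the link costs gives three standard facts:

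- Each $\phi_i$ is nondecreasing.
- $|\phi_i(x)-\phi_i(y)|\le\|x-y\|_\infty$.
- $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

The proof uses a Lyapunov function that measures the gap at all resolutions at once:

$$K_s(x)=\min\{F(v):\|v-x\|_\infty\le s\},\qquad \Lambda(x)=\int_0^\infty K_s(x)\,ds .$$

The minimizer $v^s$ is a graph analogue of the taut string of [16]. Note that $K_0=F$ and that $K_s=0$ for $s\ge\|x\|_\infty$.

Let $v^+$ and $v^-$ minimize $F$ over $\{v\ge x\}$ and $\{v\le x\}$, respectively. Put $\rho=v^+-v^-$ and $R=\sum_id_i\rho_i$. Since $F(v^\pm)\le F(x)$, inequality (2) gives

$$R\le\sqrt{8HF(x)/m}. \tag{3}$$

*Lemma 1:* For all $s\ge0$, both $v_i^s$ and $\phi_i(v^s)$ lie in $[v_i^-,v_i^+]$. Moreover,

$$F(x)^2\le R\int_0^\infty\sum_i\frac{|\partial_iF(v^s)|^2}{d_i}\,ds. \tag{4}$$

*Proof:* Since $v^s\vee v^+\ge x$, we have $F(v^s\vee v^+)\ge F(v^+)$. Hence $F(v^s\wedge v^+)\le F(v^s)$. The point $v^s\wedge v^+$ is feasible for $K_s$, so uniqueness gives $v^s\le v^+$. Optimality of $v^+$ gives $\partial_iF(v^+)\ge0$, and therefore $\phi_i(v^s)\le\phi_i(v^+)\le v_i^+$. The lower bounds are symmetric.

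For $s>0$, optimality of $v^s$ gives $\partial_iF(v^s)(v_i^s-x_i)=-s|\partial_iF(v^s)|$. By convexity of $F$, for $s'>s$,

$$K_{s'}-K_s\ge\nabla F(v^s)^T(v^{s'}-v^s)\ge-(s'-s)\|\nabla F(v^s)\|_1 .$$

The function $s\mapsto K_s$ is continuous and convex, so $F(x)\le\int_0^\infty\|\nabla F(v^s)\|_1ds$. If $s>\rho_i$, the $i$th constraint is inactive and $\partial_iF(v^s)=0$. Thus $F(x)\le\sum_i\int_0^{\rho_i}|\partial_iF(v^s)|\,ds$, and Cauchy–Schwarz gives (4). ■

*Proof of Theorem 1:* Suppose that agent $i$ updates with error $\xi$, and call the new state $x'$. We construct a competitor for $K_s(x')$ in two steps.

First replace $v_i^s$ by $\phi_i(v^s)$. This lowers $F$ by at least $|\partial_iF(v^s)|^2/(2Md_i)$ and makes $\partial_iF$ vanish. Lemma 1, applied at $s$ and at $0$, and the Lipschitz property give

$$|\phi_i(v^s)-\phi_i(x)|\le\min(s,\rho_i).$$

Then move coordinate $i$ by at most $(\min(s,\rho_i)+|\xi|-s)_+$ to make the point feasible for $K_s(x')$. It follows that

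$$K_s(x')-K_s(x)\le-\frac{|\partial_iF(v^s)|^2}{2Md_i}+\frac{Md_i}{2}\big(\min(s,\rho_i)+|\xi|-s\big)_+^2 .$$

The last square integrates over $s$ to $\rho_i\xi^2+|\xi|^3/3$. Summing over $i$ and using (4),

$$\mathcal L\Lambda\le-\frac{F^2}{2MR}+\frac{M\sigma^2R}{2}+\frac{M\sigma^3W}{6},$$

where the first term is read as zero if $F=0$.

Put $A=8M^2\sigma^2H/m$ and $y=\sqrt{F/A}$. By (3) and $M\sigma^2W\le A/8$,

$$\mathcal L\Lambda\le\frac{\sigma A}{2}\Big(-y^3+y+\frac1{24}\Big)\le\frac\sigma2\Big(\frac{25}{24}A-F\Big).$$

The second inequality is $(y-1)^2(y+1)\ge0$. Since $\Lambda\ge0$, averaging over time gives $\bar F\le25A/24$. ■

*Remark 1:* For bounded degrees and unit weights, the bound of [1] has order $N/\lambda_1$, where $\lambda_1$ is the smallest eigenvalue of the pinned Laplacian. We always have $H=O(N/\lambda_1)$, and $H$ can be much smaller. If all agents of a path except the last $\lfloor N^{1/3}\rfloor$ are linked to $0$, then $H$ has order $N$, while $N/\lambda_1$ has order $N^{5/3}$.

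## IV. Three Agents That Drift

Theorem 1 does not use unbiasedness, so one might expect unbiased errors to do much better. This section shows why they need not. The dimension $n$ is arbitrary.

*Theorem 2:* Let $V$ and $\mu$ be as in Definition 1, with $V$ not quadratic. There are $c>0$ and a $(V,\mu)$-network of three agents with the following property. It has one link to $0$, of weight $\epsilon$, all its other data are independent of $\epsilon$, and $\bar F\ge c/\epsilon$ for every $\epsilon\in(0,1]$.

In this network $W\le7$ and $H$ has order $1/\epsilon$.

Write $g=\nabla V$ and $q(a)=\nabla^2V(a)^{-1}g(a)$. For $a\in\mathbb R^n$ and $\alpha\in[0,1]$, a *cell* is a path of agents $1,2,3$ with cost

$$V(x_2-x_1)+(1+\alpha)V(x_3-x_2)-g(a)^T(x_3-x_1). \tag{5}$$

This cost is unchanged by a common translation of the three variables. We allow an extra force $P$ on the center, agent $2$. It is a function of the current state with at most linear growth.

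The rational actions of the end agents are $\phi_1=x_2-a$ and $\phi_3=x_2+a_\alpha$, where

$$a_\alpha=g^{-1}\big(g(a)/(1+\alpha)\big)=a-\alpha q(a)+o(\alpha).$$

That of the center solves $g(\phi_2-x_1)-(1+\alpha)g(x_3-\phi_2)=P$. Put

$$u=x_2-x_1,\qquad v=x_3-x_2,\qquad z=\frac{u+v}2,\qquad Y=\frac{x_1+2x_2+x_3}4,$$

and write $\phi_2=(x_1+x_3+\delta)/2$. The equation for the center becomes

$$\delta=\Gamma\big(P+\alpha g(z-\delta/2)\big),\qquad\Gamma=\Big(\int_{-1/2}^{1/2}\nabla^2V(z+t\delta)\,dt\Big)^{-1}. \tag{6}$$

Because the errors are centered,

$$4\mathcal LY=\delta+a_\alpha-a. \tag{7}$$

When $\alpha=0$ and $P=0$ we have $\delta=0$, and the dynamics is linear whatever $V$ is. We use this case as a reference process $(u^0,v^0)$, with $z^0=(u^0+v^0)/2$. Its updates are

$$1:\ u^0\leftarrow a-\xi,\qquad 2:\ (u^0,v^0)\leftarrow(z^0+\xi,\,z^0-\xi),\qquad 3:\ v^0\leftarrow a+\xi .$$

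Consecutive updates of agents $1$ and $3$ erase the past. Running the clocks from time $-\infty$ therefore defines a stationary version. It has finite second moments, since the number of updates since the last erasure has a geometric tail. In this version $z^0=a+\zeta$, where the law $\nu$ of $\zeta$ is centered and depends only on $\mu$.

The next lemma is a Liouville property in the spirit of Choquet and Deny [17]. We prove it using Hoeffding's orthogonal decomposition [18].

*Lemma 2:* If $\mathbb Eq(a+\zeta)=q(a)$ for all $a$, then $V$ is quadratic.

*Proof:* We first show that $\operatorname{supp}\nu$ generates a dense subgroup of $\mathbb R^n$. With positive probability, the most recent updates are $1,3$ followed by $j$ repetitions of $2,1$. On this event $\zeta=2^{-j-1}\xi+\zeta'$, where $\xi$ is the error of agent $3$ and $\zeta'$ is independent of it. The closed group generated by $\operatorname{supp}\nu$ thus contains $2^{-j-1}(s-s')$ for all $j\ge0$ and all $s,s'\in\operatorname{supp}\mu$. These differences span $\mathbb R^n$, so that group is $\mathbb R^n$.

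Fix $a$, let $\zeta_1,\zeta_2,\dots$ be independent with law $\nu$, and put $X_k=q(a+\zeta_1+\dots+\zeta_k)$. Since $|q(y)|\le(M/m)|y|$, we have $\mathbb E|X_k|^2=O(k)$. By hypothesis, $\mathbb E[X_k\mid\zeta_i,\zeta_j]=q(a+\zeta_i+\zeta_j)$ for $i<j\le k$. The variables

$$\Delta_{ij}=q(a+\zeta_i+\zeta_j)-q(a+\zeta_i)-q(a+\zeta_j)+q(a)$$

have conditional mean zero given either argument. Hence they are orthogonal, and $\mathbb EX_k^T\Delta_{ij}=\mathbb E|\Delta_{ij}|^2$. Bessel's inequality gives $\binom k2\mathbb E|\Delta_{12}|^2=O(k)$, so $\Delta_{12}=0$ almost surely. By continuity,

$$q(a+s+t)-q(a+s)-q(a+t)+q(a)=0 \tag{8}$$

for all $a$ and all $s,t\in\operatorname{supp}\nu$.

For fixed $t$, the vectors $s$ that satisfy (8) for all $a$ are the periods of a continuous function, so they form a closed group. Thus (8) extends to all $s$, and then by symmetry to all $t$. As $q(0)=0$, the map $q$ is linear. Since $q(a)=a+o(|a|)$ near zero, $q(a)=a$.

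This says that $\nabla^2V(a)a=g(a)$. Hence $g(ta)/t$ is constant in $t>0$, and $g(a)=\nabla^2V(0)a$. ■

From now on $V$ is not quadratic, and we fix $a$ such that

$$\chi:=\mathbb Eq(a+\zeta)-q(a)\ne0 .$$

For a process $Z$, write $\|Z\|^2=\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb E|Z(t)|^2dt$.

*Lemma 3:* For all sufficiently small $\alpha>0$, every force with $\|P\|\le\alpha^2$ gives

$$\liminf_{t\to\infty}\frac{\chi^T\mathbb EY(t)}{t}\ge\frac{\alpha|\chi|^2}{8}.$$

If $P$ is constant, then $\mathbb E(|u|^2+|v|^2)$ is also bounded in time.

*Proof:* Constants here do not depend on $\alpha$ or $P$. For $\alpha\le m/M$, equation (6) gives

$$|\delta|\le\frac2m\big(|P|+\alpha M|z|\big). \tag{9}$$

Drive the cell and the stationary reference process by the same clocks and errors. Let $Q=|u-u^0|^2+|v-v^0|^2$, so that $|z-z^0|^2\le Q/2$.

An update of agent $1$ sets the first term of $Q$ to zero. An update of agent $3$ sets the second to $|a_\alpha-a|^2$. An update of the center replaces $Q$ by $2|z-z^0|^2+|\delta|^2/2\le Q+|\delta|^2/2$. By (9), for small $\alpha$,

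$$\mathcal LQ\le-Q+|a_\alpha-a|^2+\tfrac12|\delta|^2\le-\tfrac12Q+C\alpha^2(1+|z^0|^2)+C|P|^2 .$$

This proves the last assertion. With (9), it also gives $\|z-z^0\|+\|\delta\|\le C\alpha$.

By (6) and (7),

$$\frac4\alpha\mathcal LY-\big(q(z^0)-q(a)\big)=\frac{\Gamma P}{\alpha}+\Gamma\big(g(z-\delta/2)-g(z^0)\big)+\Big(\frac{a_\alpha-a}{\alpha}+q(a)\Big)+\big(\Gamma-\nabla^2V(z^0)^{-1}\big)g(z^0).$$

As $\alpha\to0$, the first three terms on the right tend to zero in $\|\cdot\|$, uniformly in $P$. For the fourth, fix $r>0$ and distinguish three events.

- Where $|z^0|\le r$ and $|z-z^0|+|\delta|\le\sqrt\alpha$, the term is uniformly small by continuity of $\nabla^2V$.
- The rest of $\{|z^0|\le r\}$ has time-averaged probability $O(\alpha)$, and there the term is at most $Cr$.
- The event $|z^0|>r$ contributes at most $C\,\mathbb E[|z^0|^2;|z^0|>r]$ to the squared seminorm.

Letting $\alpha\to0$ and then $r\to\infty$ shows that the fourth term also tends to zero. Since $\mathbb E[q(z^0)-q(a)]=\chi$, for small $\alpha$ we obtain

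$$\limsup_{t\to\infty}\Big|\frac{4\,\mathbb EY(t)}{\alpha t}-\chi\Big|\le\frac{|\chi|}2 .\qquad ■$$

Fix such an $\alpha$. With $P=0$, the lemma says that the cell travels at a nonzero speed, although its cost favors no location.

*Proof of Theorem 2:* Add $\epsilon V(x_2)$ to (5). The resulting force is $P=-\epsilon g(\phi_2)$. The cost is now strongly convex, so $\mathbb EY(t)$ is bounded. Lemma 3 therefore forces $\|P\|>\alpha^2$.

The cost (5) depends only on $(u,v)$, so $F(x)\ge\epsilon V(x_2)$ in every state. A rational update does not increase $F$. Hence

$$F(x)\ge\epsilon V(\phi_2)\ge\frac{m|P|^2}{2M^2\epsilon},$$

and $\bar F\ge m\alpha^4/(2M^2\epsilon)$. ■

## V. The Dichotomy on Every Graph

*Theorem 3:* Let $n=1$ and $D\ge2$. Let $V$ and $\mu$ be as in Definition 1, with $\int e^{\theta|\xi|}d\mu<\infty$ for some $\theta>0$. Suppose that $V$ is not quadratic. Then there are $\epsilon,c,C>0$, depending only on $V,\mu,D$, such that every graph $G$ with $N\ge3$ agents of degree at most $D$ carries a $(V,\mu)$-network with weights in $[\epsilon,2]$ and $|\ell_i|\le C$ for which, from every initial state,

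$$\liminf_{t\to\infty}\mathbb EF(x(t))\ge cH(G),\qquad\limsup_{t\to\infty}\Pr\big(F(x(t))\le cH(G)\big)\le\frac{CN}{H(G)}. \tag{10}$$

Together with Theorem 1 and Proposition 1, this gives the dichotomy. Take $\epsilon$ as above, or any $\epsilon\in(0,1]$ if $V$ is quadratic. The supremum of $\bar F$ over $(V,\mu)$-networks on $G$ with weights in $[\epsilon,2]$ is

$$\Theta(N)\ \text{ if $V$ is quadratic},\qquad\Theta\big(H(G)\big)\ \text{ otherwise},$$

with constants that do not depend on $G$.

The proof places cells throughout $G$ and gives each a small downward load. The loads move the optimum far down, while the upward drift of the cells keeps the actual state from following it.

### A. Construction

Reflecting all variables and $\mu$ if necessary, assume $\chi>0$. Put $\beta=\alpha^2$. A *loaded cell* has cost (5) plus $\beta x_2$, so that $P=-\beta$. Let $\eta(t)$ be the trajectory of an isolated loaded cell started at zero. Since $\min_i\eta_i\ge Y-|u|-|v|$, Lemma 3 provides $T>0$ with $\mathbb E\min_i\eta_i(T)>0$.

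The rational actions $\phi_i^0$ of this cell are nondecreasing and commute with common translations. Let $b=1+\max_i|\phi_i^0(0)|$, and define the *size* of an update to be $b+|\xi|$. If $S$ is the total size of the cell's updates in $[0,T]$, then $\eta$ and the rational actions chosen along it are bounded by $S$ in absolute value. As $S$ has an exponential moment, we can fix a small $\theta>0$ such that

$$A:=\mathbb Ee^{4\theta(b+|\xi|)}<\infty,\qquad\gamma:=\max\big\{\mathbb Ee^{-\theta\min_i\eta_i(T)},\,e^{-T}\big\}<1 .$$

Choose a maximal family of disjoint three-agent paths in $G$, and make each a loaded cell. Call the remaining agents *spare*, and give each the private cost $-\sqrt\epsilon\,x_i$. Every link not on one of the chosen paths is *light* and has weight $\epsilon$. By maximality, the components formed by spare agents have at most two members. Thus every agent is within distance three of a center, along links between agents.

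Let $\underline x_i$ be the smallest value among the neighbors of $i$ across light links, with $\underline x_i=+\infty$ if there are none. Put $\lambda=DM\epsilon/m$, which we take to be at most one, and $B=1/(DM\sqrt\epsilon)$. When agent $i$ has value $y$, the light links contribute at most $\epsilon DM(y-\underline x_i)_+$ to $\partial_if$. An agent in a cell has local curvature at least $m$. Therefore

$$\phi_i(x)\ge\phi_i^0(x)-\lambda\big(\phi_i^0(x)-\underline x_i\big)_+\quad\text{for $i$ in a cell}, \tag{11}$$

$$\phi_i(x)\ge\underline x_i+B\quad\text{for $i$ spare}. \tag{12}$$

In both cases,

$$\phi_i(x)\ge\min_{j\sim i}x_j-b. \tag{13}$$

### B. The State Does Not Follow the Load

A *block* is a cell or a single spare agent. Let $y_k$ be the smallest variable in block $k$, and put $\Psi(x)=\sum_ke^{-\theta y_k}$.

*Lemma 4:* If $\epsilon$ is small enough, depending only on $V,\mu,D$, then $\limsup_{t\to\infty}\mathbb E\Psi(x(t))\le N$.

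*Proof:* Let $U_k$ and $S_k$ be the number and the total size of the updates in block $k$ during $[0,T]$. Let $L_k$ be the smallest value taken during $[0,T]$ by a vertex in or adjacent to that block.

*Step 1: one block.* Suppose that block $k$ is a cell, and drive $\eta$ by its clocks and errors. Put $J=y_k(0)-L_k+S_k\ge0$. We claim that after $j$ updates in the cell, each of its agents satisfies

$$x_i(t)\ge y_k(0)+\eta_i(t)-j\lambda J. \tag{14}$$

This holds at time zero. If it holds before an update of $i$, then $\phi_i^0(x)\ge s$, where $s=y_k(0)+\phi_i^0(\eta)-j\lambda J$. Also $s-L_k\le J$. The right side of (11) is nondecreasing in $\phi_i^0$ and in $\underline x_i$, so $\phi_i(x)\ge s-\lambda J$. Adding the common error proves (14) for $j+1$.

If $\lambda U_k\le1$, then (14) gives

$$y_k(T)\ge\min_i\eta_i(T)+(1-\lambda U_k)\,y_k(0)+\lambda U_k(L_k-S_k).$$

Convexity of the exponential yields

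$$e^{-\theta y_k(T)}\le e^{-\theta\min_i\eta_i(T)}e^{-\theta y_k(0)}+\lambda U_k\,e^{2\theta S_k-\theta L_k}.$$

If $\lambda U_k>1$, the same bound follows from $y_k(T)\ge L_k$. For a spare agent, (12) gives

$$e^{-\theta y_k(T)}\le\mathbf 1\{U_k=0\}\,e^{-\theta y_k(0)}+e^{-\theta B}e^{\theta S_k-\theta L_k}.$$

Since $U_k\le S_k\le e^{\theta S_k}/\theta$, summing over blocks gives

$$\mathbb E\Psi(x(T))\le\gamma\Psi(x(0))+\Big(\frac\lambda\theta+e^{-\theta B}\Big)\sum_k\mathbb Ee^{3\theta S_k-\theta L_k}. \tag{15}$$

*Step 2: influence from outside.* Trace (13) backward from a vertex $j_0$ at a time $t\le T$. This produces a walk $j_0,\dots,j_r$, with $r\ge0$, and updates of the agents $j_0,\dots,j_{r-1}$ at decreasing times. The value $x_{j_0}(t)$ is at least $x_{j_r}(0)$ minus the total size of these updates. Consequently,

$$e^{-\theta L_k}\le\sum_{\text{walks}}e^{-\theta x_{j_r}(0)}\sum_{\text{updates}}\ \prod_{l=0}^{r-1}e^{\theta(b+|\xi_l|)}.$$

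The outer sum runs over walks that start in or adjacent to block $k$ and can visit $0$ only at their end. The inner sum runs over time-ordered choices of updates in $[0,T]$ along the walk.

We use the multivariate Mecke formula [19, Ch. 4]. It computes the expectation of a sum over distinct points of a Poisson process by inserting those points and integrating against the intensity. Inserting an update multiplies $e^{3\theta S_k}$ by at most $e^{3\theta(b+|\xi|)}$, and $\mathbb Ee^{3\theta S_k}\le e^{3TA}$. A walk of length $r$ therefore contributes at most

$$e^{-\theta x_{j_r}(0)}\,e^{3TA}\,\frac{(TA)^r}{r!}$$

to $\mathbb Ee^{3\theta S_k-\theta L_k}$.

At most $D^r$ walks of length $r$ end at a given agent, and each is counted for at most $D+1$ blocks. For each block, at most $3(D+1)D^r$ walks of length $r$ end at $0$. Summing over $r$ gives

$$\sum_k\mathbb Ee^{3\theta S_k-\theta L_k}\le C\big(\Psi(x(0))+N\big), \tag{16}$$

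where $C$ depends on neither $\epsilon$ nor $G$.

*Step 3: iteration.* As $\epsilon\to0$, we have $\lambda\to0$ and $B\to\infty$. For small $\epsilon$, (15) and (16) give

$$\mathbb E\Psi(x(T))\le\frac{1+\gamma}2\Psi(x(0))+\frac{1-\gamma}2N.$$

By (16), $\sup_{t\le T}\mathbb E\Psi(x(t))$ is finite. The Markov property now completes the proof. ■

### C. The Optimum Does

*Proof of Theorem 3:* Assign each spare agent to a center within distance three. Each center receives at most $2D^3$ agents. Fix $\epsilon$ so that Lemma 4 holds and $2D^3\sqrt\epsilon\le\beta/2$. Constants may now depend on this $\epsilon$.

Express each spare variable as the variable of its center plus at most three differences along links. Then

$$f(x)=\sum_{i\text{ center}}\beta_ix_i+\sum_{\{i,j\}}\big[w_{ij}V(x_i-x_j)+\ell_{ij}(x_i-x_j)\big],$$

with $\beta/2\le\beta_i\le\beta$ and $|\ell_{ij}|\le C$. Each bracket lies between $-C$ and $C(1+|x_i-x_j|^2)$. Using $x_i\ge-e^{-\theta x_i}/\theta$, we obtain

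$$f(x)\ge-C\big(N+\Psi(x)\big).$$

Let $h$ be the hitting times under unit weights. Their defining equation gives $h_j\le Dh_i$ for adjacent agents. Every agent is within distance three of a center, so $\sum_{i\text{ center}}\beta_ih_i\ge c_0H(G)$ for a constant $c_0>0$. Hence, for $s>0$,

$$f(x^*)\le f(-sh)\le-c_0sH(G)+Cs^2H(G)+CN .$$

Taking $s$ to be a small constant gives, in every state,

$$F(x)\ge c_1H(G)-C\big(N+\Psi(x)\big). \tag{17}$$

Lemma 4 and Markov's inequality prove the second part of (10) for any $c\le c_1/2$. They also give $\liminf_t\mathbb EF\ge c_1H(G)-CN$.

It remains to absorb the term $CN$. With limiting probability at least $1/(D+1)$, agent $i$ has updated more recently than all its neighbors. This event is independent of the errors. On it, $x_i-\phi_i(x)$ is the last error $\xi$ of agent $i$, so $|\partial_if|\ge m\epsilon|\xi|$. The gradient of $f$ is $4DM$-Lipschitz, whence $F\ge|\nabla f|^2/(8DM)$. Thus $\liminf_t\mathbb EF\ge c_2N$ with $c_2>0$. A convex combination of the two lower bounds proves the first part of (10). ■

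*Remark 2:* On paths and square grids, $H(G)$ has order $N/\lambda_1$. There the bound of [1] has the correct order as a bound on the sustained gap, for every nonquadratic $V$ covered by Theorem 3. On the path, (10) shows that the gap exceeds $cN^3$ with limiting probability $1-O(N^{-2})$.

*Remark 3:* The loss is caused by best responding. Suppose that an active agent instead moves to $x_i-\nabla_if/(Md_i)+\xi$, with errors as in (A3). The usual Lyapunov function for randomized coordinate gradient descent [20] satisfies

$$\mathcal L\Big(F+\frac M2\sum_id_i|x_i-x_i^*|^2\Big)\le-F+M\sigma^2W .$$

So $\bar F\le M\sigma^2W$ for every cost that satisfies (A1), in every dimension. The distinction between heuristic rationality and stochastic gradient methods in [1, Remark 1] can thus be worth a factor of order $H(G)/N$, in favor of the gradient methods.

## VI. An Exactly Solvable Example: Quantized Updates

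Quantization is one of the motivating examples in [1]. If link costs may differ, it produces the hitting time law with unit weights and explicit constants. An agent *rounds at random* to a grid by choosing between the two grid points that enclose its rational action, with probabilities that preserve the mean.

*Proposition 2:* Let $n=1$, $m<M$ and $\sigma>0$. Let $G$ have unit weights and agent degrees at most $D$. Put

$$\beta=\frac{M-m}{M+m}\cdot\frac{\sigma}{2\pi D^2}.$$

There are costs satisfying (A1), with all $\ell_i=0$, and for each agent a grid of mesh $\sigma$, such that random rounding gives $\mathbb Ex(t)\to\beta h$ and

$$\liminf_{t\to\infty}\mathbb EF(x(t))\ge\frac{m\beta^2}{2}\big(\sqrt H-\sqrt W\big)^2 .$$

*Proof:* Put $\tau=\sigma/(4D^2)$, $\kappa=(m+M)/2$ and $o=(\beta-\tau)h$. Agent $i$ uses the grid $o_i+\sigma\mathbb Z$.

For adjacent agents, let $\psi_{ij}$ be the odd function of period $\sigma/(d_id_j)$ that equals $\sin^2(\pi t/2\tau)$ on $[0,2\tau]$ and vanishes on the rest of the first half period. It is $C^1$, with $|\psi_{ij}|\le1$, $|\psi_{ij}'|\le\pi/(2\tau)$ and $\psi_{ij}(\tau)=1$. Define

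$$f_{ij}'(p)=\kappa\big[p-\beta\psi_{ij}(p-o_i+o_j)\big],\qquad f_{i0}'(p)=\kappa(p-\beta).$$

These costs satisfy (A1). Since $\psi_{ij}$ is odd, the first formula is valid for either orientation of the link.

Write $(\Pi x)_i=d_i^{-1}\sum_{j\sim i}x_j$. In every state, $|\phi_i(x)-(\Pi x)_i|\le\beta$. Once all agents have updated, they lie on their grids. Since $o-\Pi o=(\beta-\tau)\mathbf 1$, the point $y=(\Pi x)_i+\beta$ then lies in $o_i+\tau+(\sigma/d_i)\mathbb Z$. Therefore $\psi_{ij}(y-x_j-o_i+o_j)=1$ for every neighboring agent $j$, and $\partial_if$ vanishes at $y$. Thus, exactly,

$$\phi_i(x)=(\Pi x)_i+\beta .$$

It follows that $\frac d{dt}\mathbb Ex=-(I-\Pi)\mathbb Ex+\beta\mathbf 1+o(1)$, so $\mathbb Ex(t)\to\beta h$.

The identity $\nabla f(x^*)^Tx^*=0$ gives $\mathcal E(x^*)\le\beta\sum_{\{i,j\}}|x_i^*-x_j^*|$, and hence $\mathcal E(x^*)\le\beta^2W$. Jensen's inequality and $F(x)\ge m\mathcal E(x-x^*)/2$ finish the proof. ■

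Every action in this example is unbiased. The network nevertheless evolves exactly like a local averaging model in which all agents have the same bias $\beta$.

## VII. Conclusion

For scalar variables, bounded degrees and the costs and errors of Theorem 3, the worst-case loss per agent of a heuristic rational network is bounded if the link cost is quadratic. For every other link cost it is of the order of the mean hitting time of the pinned vertex. Arbitrary biased errors with bounded third moments can do no worse in order. Optimality on average is therefore not enough to explain a bounded loss per agent in large networks.

The lower bounds are worst-case statements over weights and private costs, and the constants in Theorems 2 and 3 are not explicit. We have not determined the loss when all weights are equal, all links share one nonquadratic cost, and there are no private costs. For vector variables we proved that the gap is unbounded for every nonquadratic cost in Definition 1, but its order on a general graph remains open.

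## References

[1] C. Eksin and A. Ribeiro, "Distributed network optimization with heuristic rational agents," *IEEE Trans. Signal Process.*, vol. 60, no. 10, 2012.

[2] J. M. Hammersley, "Harnesses," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, vol. III, 1967.

[3] P. A. Ferrari and B. M. Niederhauser, "Harness processes and harmonic crystals," *Stochastic Process. Appl.*, vol. 116, 2006.

[4] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[5] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036.

[7] G. Amir, F. Nazarov, and Y. Peres, "Convergence rate of $\ell^p$-energy minimization on graphs: Sharp polynomial bounds and a phase transition at $p=3$," arXiv:2508.19411.

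[8] C. Gan, Y. Peres, and J. Zuo, "Convergence rate of $\ell^p$-relaxation on a graph to a $p$-harmonic function with given boundary values," arXiv:2512.05424.

[9] C. Gan, "Consensus time for asynchronous $\ell^p$ relaxation: Graph dependence," arXiv:2609.03856.

[10] R. Tappenden, P. Richtárik, and J. Gondzio, "Inexact coordinate descent: Complexity and preconditioning," *J. Optim. Theory Appl.*, vol. 170, 2016.

[11] M.-F. Balcan, A. Blum, and Y. Mansour, "The price of uncertainty," in *Proc. ACM Conf. Electronic Commerce*, 2009.

[12] Y. Xu, E. Morella Violeta, and H. Garcia de Marina, "Shifted interaction functions: A unified framework for imperfect actuation and sensing in consensus networks," arXiv:2611.10582.

[13] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[14] J. Metzger, S. Ro, and J. Tailleur, "Exceptions to the ratchet principle in active and passive stochastic dynamics," arXiv:2503.11902.

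[15] P. Bifulco and D. Mugnolo, "On the $p$-torsional rigidity of combinatorial graphs," arXiv:2312.14131.

[16] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, 2001.

[17] G. Choquet and J. Deny, "Sur l'équation de convolution $\mu=\mu*\sigma$," *C. R. Acad. Sci. Paris*, vol. 250, 1960.

[18] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[20] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.
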